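# The Exact Error Tolerance of Federated Inexact ADMM with the Mixed Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated inexact ADMM called FIAME, an agent stops its local solver once the squared residual is at most $\epsilon$ times the smaller of its last two squared step lengths. The method is known to converge when the penalty $\beta$ is large and $\epsilon$ is small. We determine how far these conditions can be relaxed for $L$-smooth, possibly nonconvex losses, a convex regularizer, and an objective bounded below. For every $\beta>L$ and dual step size $\tau\in(0,2)$, we give an explicit critical tolerance $\epsilon_*$. Below it, the averaged squared stationarity measure is $O(1/T)$. Above it, there is a four-dimensional problem on which the method cycles and the server iterates stay nonstationary. For $\tau\ge2/3$, we have $\sqrt{\epsilon_*}=\frac14[(2-\tau)\beta-2L]_+$. For $\tau<2/3$, two more regimes appear. In one of them, the stopping test couples a slow rotation to a fast oscillation. Either half of the mixed criterion alone has the same critical tolerance.

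## 1. Introduction

In federated composite optimization, $p$ agents and a server solve

$$\min_{x\in\mathbb R^n}\ \Phi(x):=\sum_{i=1}^p f_i(x)+g(x),\tag{1}$$

where agent $i$ holds a smooth loss $f_i$ and the server holds a convex regularizer $g$. Splitting methods ask each agent to solve a proximal subproblem in every round. These subproblems are solved approximately, so one needs to know how much error is safe.

The FIAME paper (Anonymous, n.d.) proposes an inexact ADMM whose stopping test compares the local residual with both the current and the previous step. It proves an $O(1/T)$ stationarity bound and, under a Kurdyka–Łojasiewicz (KL) assumption, convergence of the iterates. It requires $\tau<(1+\sqrt5)/2$, a sufficiently large $\beta$ exceeding the sum of the agents' smoothness constants, and a sufficiently small $\epsilon$.

This leaves two questions. Which triples $(\beta,\tau,\epsilon)$ are safe? Does testing against two step lengths permit a larger tolerance than testing against one?

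### 1.1. Our Contributions

We answer both questions for $L$-smooth losses, convex $g$, $\inf\Phi>-\infty$, $\beta>L$ and $0<\tau<2$. We do not settle the boundary case $\epsilon=\epsilon_*$.

**A lower bound.** For every $\epsilon>\epsilon_*$ and every $p$, we construct a periodic run that passes the mixed test and has no stationary server iterate (Theorem 5.1).

**A matching guarantee.** For every $\epsilon<\epsilon_*$, the $O(1/T)$ bound holds, also with stochastic local solvers (Theorem 4.2). The proof needs only one half of the mixed test, and either half will do. Deterministic runs with bounded server iterates converge if $\Phi$ has a KL exponent (Corollary 4.3).

**The parameter range.** The critical tolerance is positive exactly when

$$\frac{2L^2}{\beta(2\beta-L)}<\tau<2-\frac{2L}{\beta}.\tag{2}$$

Thus neither the golden ratio nor the number of agents restricts the parameters. The infimum of admissible penalties is $3L/2$, approached at $\tau=2/3$. For the usual choice $\tau=1$, the threshold is $\beta=2L+4\sqrt\epsilon$.

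### 1.2. Related Work

**Nonconvex splitting methods.** Themelis & Patrinos (2020) obtain tight conditions for exact ADMM with a different relaxation parameter. Their scheme agrees with the one studied here at $\tau=1$, where their condition for general $L$-smooth losses is $\beta>2L$. Gonçalves et al. (2017) give sufficient conditions for exact ADMM with $\tau\in(0,2)$. Both papers allow nonconvex $g$. Sufficient conditions under other relative error tests appear in Tran-Dinh et al. (2021), Bai et al. (2025) and Dai et al. (2026). We know of no earlier exact tolerance threshold for nonconvex ADMM. Table 1 summarizes the closest results.

*Table 1. Parameter conditions for nonconvex losses.*

| Work | Local error | Dual step | Condition | Matching examples |
|---|---|---|---|---|
| Themelis & Patrinos | none | $1$ | $\beta>2L$ | yes |
| Gonçalves et al. | none | $(0,2)$ | $\beta$ large | no |
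| Dai et al. | relative to distance from server | $1$ | includes $\beta\ge8L$, $\sqrt\epsilon\le\beta/8$ | no |
| FIAME paper | mixed | $(0,\frac{1+\sqrt5}2)$ | $\beta$ large, $\epsilon$ small | no |
| This paper | mixed, or either half | $(0,2)$ | $\epsilon<\epsilon_*$ | yes |

**Multipliers and cycles.** Our convergence proof combines convexity inequalities over all time lags. This idea goes back to Zames & Falb (1968). Lessard et al. (2016) applied it to optimization algorithms, and Gannot (2022) gave a frequency-domain analysis of inexact gradient methods. Our examples build on the roots-of-unity cycles that Goujaud et al. (2023) used for the heavy-ball method. The new ingredients are an explicit multiplier that attains the threshold and a matching cycle with two frequencies.

## 2. Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, $g$ is proper, closed and convex, and $\inf\Phi>-\infty$. Moreover, $0<L<\beta$ and $0<\tau<2$.

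We write $\partial\Phi=\sum_i\nabla f_i+\partial g$ and $[u]_+=\max\{u,0\}$. Random iterates are assumed square integrable. For complex vectors, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product.

If $H$ is convex with $K$-Lipschitz gradient, then (Nesterov, 2004, Theorem 2.1.5)

$$H(x')-H(x)-\langle\nabla H(x),x'-x\rangle\ge\frac1{2K}\|\nabla H(x')-\nabla H(x)\|^2.\tag{3}$$

**Definition 2.2.** The function $\Phi$ has KL exponent $\alpha$ if every $\bar x\in\operatorname{dom}\partial\Phi$ admits a constant $C$ such that $(\Phi(x)-\Phi(\bar x))^\alpha\le C\operatorname{dist}(0,\partial\Phi(x))$ whenever $x$ is near $\bar x$ and $\Phi(x)-\Phi(\bar x)$ is small and positive.

## 3. FIAME and Its Critical Tolerance

For $X=(x_1,\dots,x_p)$, put $F(X)=\sum_i f_i(x_i)$. Put $G(Y)=g(y)$ if $Y=(y,\dots,y)$, and $G(Y)=\infty$ otherwise. The augmented Lagrangian is

$$L_\beta(X,Y,Z)=F(X)+G(Y)+\langle Z,X-Y\rangle+\tfrac\beta2\|X-Y\|^2.$$

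Starting from $X^{-1},X^0,Y^0,Z^0$, FIAME computes

$$\begin{aligned}X^{t+1}&\approx\arg\min_X L_\beta(X,Y^t,Z^t),\\ Z^{t+1}&=Z^t+\tau\beta(X^{t+1}-Y^t),\\ Y^{t+1}&=\arg\min_Y L_\beta(X^{t+1},Y,Z^{t+1}).\end{aligned}\tag{4}$$

Write $Y^t=(y^t,\dots,y^t)$. We assume $Y^0\in\operatorname{dom}G$; this holds for every later $Y^t$ in any case. For $t\ge1$, define the step and the scaled residual

$$d_t=X^t-X^{t-1},\qquad e_t=\beta^{-1}\nabla_XL_\beta(X^t,Y^{t-1},Z^{t-1}).$$

An agent keeps its current point if that point solves its subproblem. In all cases, its new point satisfies the *mixed test*

$$\beta^2\,\mathbb E_t\|e_{t+1,i}\|^2\le\epsilon\min\{\|x_i^t-x_i^{t-1}\|^2,\ \mathbb E_t\|x_i^{t+1}-x_i^t\|^2\},\tag{5}$$

where $\mathbb E_t$ is expectation given the past. Introduce

$$\ell=L/\beta,\qquad\sigma=\sqrt\epsilon/\beta,\qquad w=1-\tau/2,\qquad\rho=1-\tau.$$

The mixed test implies each of the following conditions:

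$$\mathbb E\|e_t\|^2\le\sigma^2\,\mathbb E\|X^t-X^{t-1}\|^2\quad\text{for all }t\ge1,\tag{6a}$$

$$\mathbb E\|e_t\|^2\le\sigma^2\,\mathbb E\|X^{t-1}-X^{t-2}\|^2\quad\text{for all }t\ge1.\tag{6b}$$

To define the threshold, set

$$a=1-\frac\ell2-\frac{\ell^2}\tau,\qquad b=\frac{w-\ell}2,\qquad c=1-\frac\ell2,$$

$$P_0(\eta)=\eta-a,\qquad P_1(\eta)=\frac2w(\eta-b)(c-\eta).\tag{7}$$

In our examples, $P_0$ and $P_1$ measure the slack in the convexity inequality for $g$ along a slow rotation and a period-two oscillation, respectively, when the residual is $\eta$ times the step.

For $v\ge0$, let $\varphi_j(v)=\min_\eta\{\eta^2-vP_j(\eta)\}$. Explicitly,

$$\varphi_0(v)=av-\frac{v^2}4,\qquad\varphi_1(v)=\frac{2bc\,v}w-\frac{(b+c)^2v^2}{w(w+2v)}.$$

**Definition 3.1.** If $a,b>0$, define $\sigma_*>0$ by

$$\sigma_*^2=\max_{v\ge0}\ \min\{\varphi_0(v),\varphi_1(v)\}.\tag{8}$$

Otherwise, set $\sigma_*=0$. The critical tolerance is $\epsilon_*=\beta^2\sigma_*^2$.

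The condition $a,b>0$ is exactly (2). The next proposition evaluates (8). Its proof is in Appendix A.

**Proposition 3.2.** *Suppose $b>0$. Put $\kappa=\frac{4+\tau^2}{4-\tau^2}$, $v_0=2a$ and $v_1=2b\,\frac{2-\tau}{2+\tau}$.*

*(i) (Oscillation.) If $a\ge\kappa b$, then $\sigma_*=b$, attained at $v=v_1$. This case holds whenever $\ell\le\tau$, and in particular whenever $\tau\ge2/3$.*

*(ii) (Rotation.) If $0<a<\kappa b$ and $\varphi_1(2a)\ge a^2$, then $\sigma_*=a$, attained at $v=v_0$.*

*(iii) (Coupling.) If $0<a<\kappa b$ and $\varphi_1(2a)<a^2$, then $\sigma_*^2=\varphi_0(v)=\varphi_1(v)$ for some $v\in(v_1,v_0)$, and $0<\sigma_*<\min\{a,b\}$.*

*For each $\tau<2/3$, all three cases occur as $\ell$ varies.*

## 4. Convergence Analysis below the Critical Tolerance

Measure the initial mismatch by

$$E_0=\|X^0-Y^0\|^2+\beta^{-2}\|Z^0+\nabla F(X^0)\|^2.$$

Our main estimate holds along every trajectory and assumes no stopping test. The proofs for this section are in Appendix B.

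**Theorem 4.1.** *Suppose (2) holds, and let $v$ be the maximizer in Proposition 3.2. There is $C=C(\ell,\tau)$ such that, for any choices of $X^1,X^2,\dots$ in (4) and every $T\ge1$,*

$$\frac1v\sum_{t=1}^T\left(\sigma_*^2\|d_t\|^2-\|e_t\|^2\right)\le\frac{\Phi(y^0)-\Phi(y^T)}\beta+CE_0.$$

Taking expectations gives the complexity bound.

**Theorem 4.2.** *Suppose $\sigma<\sigma_*$ and either (6a) or (6b) holds. There is $C=C(\ell,\tau)$ such that*

$$\sum_{t=1}^\infty\mathbb E\left[\frac{\operatorname{dist}^2(0,\partial\Phi(y^t))}{p\beta^2}+\|X^t-Y^t\|^2\right]\le\frac C{\sigma_*^2-\sigma^2}\left(\frac{\Phi(y^0)-\inf\Phi}\beta+E_0+\|X^0-X^{-1}\|^2\right).$$

*In particular, $\frac1T\sum_{t=1}^T\mathbb E\operatorname{dist}^2(0,\partial\Phi(y^t))=O(1/T)$.*

### 4.1. Convergence of the Iterates in the Deterministic Case

Sequential convergence extends to the same region. The KL assumption is imposed on the objective rather than on a potential function.

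**Corollary 4.3.** *Suppose $\sigma<\sigma_*$, the run is deterministic and satisfies (5), and $\{y^t\}$ is bounded. If $\Phi$ has KL exponent $\alpha\in[\frac12,1)$, then $(X^t,Y^t,Z^t)$ converges and $\lim y^t$ is stationary. The rate is linear if $\alpha=\frac12$, and $O(t^{-(1-\alpha)/(2\alpha-1)})$ otherwise.*

## 5. Cycles above the Critical Tolerance

The following theorem shows that $\sigma_*$ cannot be increased. Its proof is in Appendix C.

**Theorem 5.1.** *Suppose that $\sigma>\sigma_*$, or that $\sigma=0$ and $\min\{a,b\}<0$. For every $p\ge1$, there are a problem (1) on $\mathbb R^4$ and a deterministic run of FIAME with these properties:*

*(i) The losses are identical, semi-algebraic, $L$-smooth and bounded below. The regularizer is finite, convex, polyhedral and bounded below.*

*(ii) The run is periodic and satisfies (5) in every round.*

*(iii) $\inf_t\operatorname{dist}(0,\partial\Phi(y^t))>0$.*

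These runs satisfy both (6a) and (6b), while Theorem 4.2 needs only one of them. Hence the mixed test and each of its halves have the same critical tolerance.

In the coupling regime, the cycle has a rotating part and an oscillating part. The rotation uses less error than its step length permits, and the oscillation spends the remainder. In return, the oscillation supplies the convexity slack that the rotation lacks. This exchange lowers the threshold below $\min\{a,b\}$.

**Remark 5.2.** For $\tau\in(0,1)$, the explicit inequalities on $\beta$ and $\epsilon$ in Theorem B.3 of the FIAME paper do not depend on $\tau$. They cannot be sufficient for all such $\tau$, because $a<0$ when $\tau$ is small. A factor $1/\tau$ is lost in inequality (32) of that paper. It remains true that, for each fixed $\tau$, large $\beta$ and small $\epsilon$ suffice.

## 6. Conclusion

Under Assumption 2.1, formula (8) separates the tolerances for which FIAME always has $O(1/T)$ averaged squared stationarity from those for which it can cycle. We have not settled equality in general. Smaller problem classes, such as $g=0$, may allow larger tolerances.

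## References

Anonymous. Federated inexact alternating direction method of multipliers with mixed error critera [sic] for federated learning. Manuscript submitted to ICML, n.d.

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

Bai, J., Zhang, M., and Zhang, H. An inexact ADMM for separable nonconvex and nonsmooth optimization. *Comput. Optim. Appl.*, 2025.

Dai, S., Pan, J., and Yan, M. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

Gannot, O. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 194:975–1016, 2022.

Gonçalves, M. L. N., Melo, J. G., and Monteiro, R. D. C. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. arXiv:1702.01850, 2017.

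Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26:57–95, 2016.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Themelis, A. and Patrinos, P. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 30:149–181, 2020.

Tran-Dinh, Q., Pham, N. H., Phan, D. T., and Nguyen, L. M. FedDR: randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. In *NeurIPS*, 2021.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6:89–108, 1968.

## A. Proofs of Results in Section 3

**Proof of Proposition 3.2.** The minimizers defining $\varphi_0$ and $\varphi_1$ are

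$$\eta_0=\frac v2,\qquad\eta_1=\frac{v(b+c)}{w+2v}.$$

Since $2(b+c)=w+2-2\ell$, for $v>0$ we have

$$\eta_1\ge\eta_0\iff v\le1-\ell.\tag{9}$$

Also $\varphi_j'(v)=-P_j(\eta_j)$, so both functions are strictly concave. Both vanish at $0$. For $a>0$, their maxima are $\varphi_0(v_0)=a^2$ and $\varphi_1(v_1)=b^2$.

Because $b^2/v_1+v_1/4=\kappa b$, the inequality $\varphi_0(v_1)\ge b^2$ is equivalent to $a\ge\kappa b$. This gives the value in (i). The value in (ii) follows in the same way at $v_0$.

Note that $\kappa\le1/w$. If $\ell\le\tau$, then $w\le1-\ell/2$, and therefore

$$0<\kappa b\le\frac12\Big(1-\frac\ell w\Big)\le\frac{1-3\ell/2}{2-\ell}\le1-\frac{3\ell}2\le a.$$

If $\tau\ge2/3$, then $\ell<w\le\tau$. This completes (i).

In case (iii), $\varphi_0-\varphi_1$ is negative at $v_1$ and positive at $v_0$. Hence the graphs cross at some $v$ strictly between these points. Their slopes there have opposite signs, so this $v$ attains (8), and $0<\sigma_*<\min\{a,b\}$. At the crossing,

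$$\eta_j^2=\sigma_*^2+vP_j(\eta_j),\qquad j=0,1.\tag{10}$$

If $v_0<v<v_1$, then $P_0(\eta_0)>0>P_1(\eta_1)$, so $\eta_0>\eta_1$. This contradicts (9), since $v_1<2b<1-\ell$. Thus $v_1<v<v_0$, and

$$P_0(\eta_0)<0<P_1(\eta_1),\qquad\eta_0<\eta_1.\tag{11}$$

Finally, fix $\tau<2/3$. At $\ell=\tau$ we have $a=2b>0$, and case (i) holds. At $\ell=w$ we have $a<0=b$. At some intermediate value, $a=b>0$, which gives case (iii) because $\kappa>1$ and $v_0\ne v_1$. As $a\downarrow0$, the number $b$ stays bounded away from zero and $\varphi_1(2a)=4abc/w+O(a^2)$, which gives case (ii). ∎

## B. Details and Proofs of Results in Section 4

Dividing $F$, $G$ and $Z$ by $\beta$, we assume $\beta=1$. Throughout this appendix, $a,b>0$. The function $H=F+\frac\ell2\|\cdot\|^2$ is convex with $2\ell$-Lipschitz gradient. We write $\Delta u_t=u_t-u_{t-1}$.

Call a sequence $(x_t,e_t)_{t\in\mathbb Z}$ *admissible* if $d_t:=\Delta x_t$ and $e_t$ vanish for all sufficiently negative $t$ and decay geometrically as $t\to\infty$. For such a sequence, let $r_t$ be the solution of

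$$r_t=\rho r_{t-1}+\Delta e_t-\Delta\nabla F(x_t)\tag{12}$$

that vanishes for all sufficiently negative $t$. Define

$$\delta_t=\nabla H(x_t),\qquad S_{t,j}=H(x_{t-j})-H(x_t)+\langle\delta_t,x_t-x_{t-j}\rangle,$$

$$W_t=-S_{t,1}-\frac{1-\ell}2\|d_t\|^2+\langle e_t,d_t\rangle+\tau\|r_t\|^2-\frac12\|d_t-\Delta r_t\|^2.\tag{13}$$

We will see that $W_t$ bounds the change of the augmented Lagrangian in one round. The main task is to bound $\sum_tW_t$.

We use the transform $\hat u=\sum_tu_tz^{-t}$, where $z=e^{i\omega}$, and write $\int$ for the average over the unit circle. Put

$$D=1-z^{-1},\qquad s=|D|^2=2-z-z^{-1}\in[0,4].$$

Then $\sin^2\omega=s(1-s/4)$. For $z\ne1$, define $\hat x=\hat d/D$ and $\hat\delta=\widehat{\Delta\delta}/D$.

### B.1. Combining convexity inequalities

**Lemma B.1.** *Let $M(z)=\sum_{j\ne0}\gamma_j(1-z^{-j})$, where the $\gamma_j\ge0$ decay geometrically in $|j|$ and $\sum_jj\gamma_j=1$. Every admissible sequence satisfies*

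$$-\sum_tS_{t,1}\le\int\Big(\langle\hat\delta,(M-D)\hat x\rangle-\frac{\operatorname{Re}M}{2\ell}\|\hat\delta\|^2\Big).$$

*Proof.* Put $S_j=\sum_tS_{t,j}$. Smoothness gives $0\le S_j\le\ell j^2\sum_t\|d_t\|^2$. By (3) and Parseval's identity,

$$S_j\ge\frac1{2\ell}\int\operatorname{Re}(1-z^{-j})\|\hat\delta\|^2.$$

The function values telescope and cancel in $S_j-jS_1$. Thus

$$S_j-jS_1=\sum_t\langle\delta_t,x_t-x_{t-j}-jd_t\rangle=\int\langle\hat\delta,(1-z^{-j}-jD)\hat x\rangle.$$

To justify the last equality, write $1-z^{-j}-jD=sK_j(z)$, where $K_j$ is a Laurent polynomial of size $O(j^2)$ on the circle. Then $x_t-x_{t-j}-jd_t=u_t-u_{t+1}$ with $\hat u=K_j\hat d$. Summation by parts gives $\sum_t\langle\Delta\delta_t,u_t\rangle$, and Parseval's identity applies.

Multiplying by $\gamma_j$ and summing over $j$ proves the lemma. ∎

### B.2. Construction of the multiplier

We will keep a fraction $\theta\in[0,1]$ of the last term in (13). The corresponding version of $P_1$ is

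$$P^\theta(\eta)=\frac{\ell+2\eta-1}2+\frac{\tau(\ell+2\eta)^2}{4w^2}-\frac{2\theta(\eta-b)^2}{w^2}.$$

Expansion shows that $P^1=P_1$. With $v$ from Proposition 3.2, put

$$\psi(\eta)=\eta^2-vP^\theta(\eta)-\sigma_*^2,\qquad c_0=\frac{1+\theta}2-\frac{\sigma_*^2}v.$$

**Lemma B.2.** *There are $\theta\in[0,1]$ and $V_0\in(0,4w^2)$, with $V_0\le\tau^2$ and with $V_0=\tau^2$ if $\theta>0$, such that:*

*(a) $c_0-\ell/2-\tau\ell^2/V_0=v/4$;*

*(b) $\psi$ is nonnegative, has positive leading coefficient, and satisfies $\psi(0)\ge v^2/4$.*

*Proof.* In cases (ii) and (iii) of Proposition 3.2, take $\theta=1$ and $V_0=\tau^2$. Here $\tau<2/3$, so $V_0<4w^2$. Statement (a) is the identity $\varphi_0(v)=\sigma_*^2$. Moreover,

$$\psi(\eta)=(1+2v/w)(\eta-\eta_1)^2+\varphi_1(v)-\sigma_*^2.$$

Thus (b) follows from $\eta_1\ge v/2$. In case (iii), this is (11). In case (ii), $a^2\le\varphi_1(v_0)\le b^2$, so $v=2a\le2b<1-\ell$ and (9) applies.

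In case (i), for every $\theta\in[0,1]$,

$$\psi(\eta)=\Big(1-\frac{v(\tau-2\theta)}{w^2}\Big)(\eta-b)^2.$$

Since $2b<w$, we have $v<2w^2/(2+\tau)$. The leading coefficient therefore exceeds $\frac{2-\tau}{2+\tau}=\frac v{2b}\ge\frac{v^2}{4b^2}$, which proves (b).

Statement (a) now reads $\theta/2+\Xi=\tau\ell^2/V_0$, where

$$\Xi=\frac{1-\ell}2-\kappa b\ge\frac{1-\ell}2-\frac bw=\frac{\tau\ell}{4w}.$$

If $\Xi\ge\ell^2/\tau$, take $\theta=0$ and $V_0=\tau\ell^2/\Xi$. Otherwise, take $V_0=\tau^2$ and

$$\theta=2(\ell^2/\tau-\Xi)=1-2(a-\kappa b)\in(0,1].$$

In both cases, $V_0\le\tau\ell^2/\Xi\le4w\ell<4w^2$. ∎

Fix these parameters. Let $V(s)$ be the increasing affine function with $V(0)=V_0$ and $V(4)=4w^2$. On $[0,4]$,

$$V(s)\le\tau^2(1-s/4)+w^2s=|1-\rho z^{-1}|^2,\tag{14}$$

with equality if $\theta>0$. Define the following functions of $s$:

$$\begin{aligned}A&=s(\tau-\theta s/2)/V,& Q&=V-vs(\tau-\theta s/2)=V(1-vA),\\ R&=V/2+\theta(w-\ell)s+2\ell\tau,& I&=V-\theta\tau s,\\ \Upsilon&=\ell^2\tau+\theta\ell(w-\ell/2)s,&\Gamma&=c_0-\ell/2-\Upsilon/V,\end{aligned}$$

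$$N=\Gamma Q-\frac v{4V}\big(sR^2+(1-s/4)I^2\big).\tag{15}$$

**Lemma B.3.** *We have $N\ge0$ and $Q>0$ on $[0,4]$. Moreover,*

$$M(z)=\frac{sR(s)+\frac12(z-z^{-1})I(s)}{Q(s)}\tag{16}$$

*satisfies the hypotheses of Lemma B.1.*

*Proof.* **Step 1: the sign of $N$.** Put $R_0=V/2+\theta ws$. Expanding, and using equality in (14) when $\theta>0$, gives

$$sR_0^2+(1-s/4)I^2=V\big(V-2\theta\tau s+\theta(1+\theta)s^2\big),$$

$$s(R^2-R_0^2)=4AV(\ell V/2+\Upsilon).$$

Consequently,

$$N=c_0Q-\frac{\ell V}2-\Upsilon-\frac v4\big(V-2\theta\tau s+\theta(1+\theta)s^2\big).$$

This is a polynomial of degree at most two, and its $s^2$ coefficient is $-\theta\sigma_*^2/2$. Hence $N$ is concave.

Lemma B.2(a) gives $\Gamma(0)=v/4$ and $N(0)=0$. Comparing coefficients shows that

$$\psi(\eta)=v\Gamma(4)-\frac{2vR(4)}{V(4)}\eta+\frac{Q(4)}{V(4)}\eta^2.$$

By Lemma B.2(b), this quadratic has nonpositive discriminant, which means $N(4)\ge0$. The same lemma gives $\Gamma(4)\ge\Gamma(0)$.

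Concavity now yields $N\ge0$ on $[0,4]$ and $N\le0$ on $(-\infty,0)$. The latter inequality is strict if $\theta>0$.

**Step 2: the roots of $Q$.** Let $s_0<0$ be the root of $V$. Then $\Gamma=\Gamma_\infty-\Upsilon(s_0)/V$ for a constant $\Gamma_\infty$. Since $\Gamma(4)\ge\Gamma(0)>0$, we obtain $\Upsilon(s_0)\ge0$ and $\Gamma_\infty>0$. Thus $\Gamma>0$ on $(-\infty,s_0)$.

The affine function $R$ is increasing, and

$$R(s_0)\ge\Upsilon(s_0)/\ell+\ell\tau>0.$$

So its root $s_1$ satisfies $s_1<s_0$. At $s_1$, identity (15) becomes

$$\Gamma Q=N+\frac{v(1-s_1/4)I^2}{4V}.$$

Both terms on the right are nonpositive. The first is negative if $\theta>0$, and the second is negative if $\theta=0$. Hence $Q(s_1)<0$. On the other hand, $Q(s_0)=-vs_0(\tau-\theta s_0/2)>0$.

Therefore $Q$ has a simple root in $(s_1,s_0)$. If $\theta=0$, then $Q$ is affine and has no other root. If $\theta>0$, then $Q$ is a convex quadratic with a second root below $s_1$. In particular, $Q>0$ on $[0,4]$.

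At each root $\bar s$, the numbers $R(\bar s)$ and $Q'(\bar s)$ have the same sign. Also $V(\bar s)<0$ and $N(\bar s)\le0$. With (15), this gives

$$\frac{\bar sR(\bar s)}{Q'(\bar s)}<0,\qquad\bar sR(\bar s)^2+(1-\bar s/4)I(\bar s)^2\le0.\tag{17}$$

**Step 3: the Laurent coefficients.** Regard $s=2-z-z^{-1}$ as a rational function of $z$. For $j\ge1$, the coefficient of $z^{-j}$ in $M$ is the sum of the residues of $M(z)z^{j-1}$ in the unit disc.

Each root $\bar s$ corresponds to exactly one point $z_0$ in the disc. It satisfies

$$0<z_0<1,\qquad s'(z_0)>0,\qquad\tfrac14(z_0-z_0^{-1})^2=-\bar s(1-\bar s/4).$$

By (17), $|\frac12(z_0-z_0^{-1})I(\bar s)|\le|\bar sR(\bar s)|$. The residue

$$z_0^{j-1}\,\frac{\bar sR(\bar s)+\frac12(z_0-z_0^{-1})I(\bar s)}{Q'(\bar s)\,s'(z_0)}$$

is therefore nonpositive. Replacing $z$ by $1/z$ only changes the sign of the term containing $I$, so the same calculation applies to the coefficients of $z^j$.

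It remains to check $0$ and $\infty$. If $\theta>0$, then $M$ is bounded at both points. If $\theta=0$, then $M=(VD+2\ell\tau s)/Q$. This is bounded at $\infty$ and has a simple pole at $0$ with residue $-V'/Q'<0$.

Thus all nonconstant Laurent coefficients are nonpositive. They decay geometrically because $M$ has no pole on the circle. Finally, $M(1)=0$ and $\sum_jj\gamma_j=M'(1)=I(0)/Q(0)=1$. ∎

### B.3. The summed inequality

**Proposition B.4.** *Every admissible sequence satisfies*

$$\sum_tW_t+\frac1v\sum_t\big(\sigma_*^2\|d_t\|^2-\|e_t\|^2\big)\le0.\tag{18}$$

*Proof.* Put $\xi=\hat e-\hat\delta$. Equation (12) gives

$$\hat r=\frac D{1-\rho z^{-1}}(\ell\hat x+\xi),\qquad\frac D{1-\rho z^{-1}}=\frac{ws+i\tau\sin\omega}{|1-\rho z^{-1}|^2}.$$

Multiply the last term of (13) by $\theta$, which can only increase $W_t$. Apply Parseval's identity, (14), and Lemma B.1 with the multiplier (16). The left side of (18) is then at most $\int\Psi$, where

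$$\begin{aligned}\Psi={}&\Big(\frac{\sigma_*^2}v-\frac{1-\ell}2\Big)s\|\hat x\|^2+\langle\xi,D\hat x\rangle+\frac{\tau s}V\|\ell\hat x+\xi\|^2-\frac{\theta s}2\|\hat x-\hat r\|^2\\&-\frac{\|\hat e\|^2}v+\langle\hat\delta,M\hat x\rangle-\frac{\operatorname{Re}M}{2\ell}\|\hat\delta\|^2.\end{aligned}$$

The first line expands to

$$-s\Gamma\|\hat x\|^2+(1-vA)\langle\xi,M\hat x\rangle+A\|\xi\|^2,$$

since $(1-vA)M=(sR+iI\sin\omega)/V$.

Substitute $\hat e=\frac v2M\hat x+\zeta$. The terms linear in $\hat x$ cancel, leaving

$$\Psi=-\frac{sN}Q\|\hat x\|^2+A\|\zeta-\hat\delta\|^2-\frac{\|\zeta\|^2}v-\frac{\operatorname{Re}M}{2\ell}\|\hat\delta\|^2.$$

The first term is nonpositive by Lemma B.3. Since $1-vA=Q/V>0$, the maximum of the next two terms over $\zeta$ is $A\|\hat\delta\|^2/(1-vA)$. The last term absorbs this, because

$$(1-vA)\operatorname{Re}M-2\ell A=sR_0/V\ge0.$$

Hence $\Psi\le0$. ∎

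### B.4. Proof of Theorem 4.1

We extend the first $T$ rounds to an admissible sequence.

After round $T$, freeze the server at $Y^T$, solve the local problems exactly, and continue the dual updates. The dual map is then

$$Z\mapsto Z+\tau\big((\mathrm{Id}+\nabla F)^{-1}(Y^T-Z)-Y^T\big).$$

The inverse here is the gradient of a $\frac1{1+\ell}$-strongly convex, $\frac1{1-\ell}$-smooth function. Since $b>0$ means $\tau<2(1-\ell)$, the dual map is a contraction. Thus the extended run converges geometrically, and $X^t\to Y^T$.

Set $x_t=X^t$ for $t\ge0$ and $x_t=X^0$ for $t<0$. Set $e_t=0$ for $t<0$ and

$$e_0=(Z^0+\nabla F(X^0))/\tau.$$

This sequence is admissible, and $r_0=e_0$. For $t\ge1$, the definition of the residual gives

$$e_t-\nabla F(X^t)=Z^{t-1}+X^t-Y^{t-1}.$$

Taking differences shows that $r_t=X^t-Y^{t-1}$ solves (12) for $t\ge2$. The choice of $e_0$ ensures (12) at $t=1$.

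Let $\Lambda_0=L_1(X^0,Y^0,Z^0)$, and let $\Lambda_t=L_1(X^t,Y^{t-1},Z^t)$ for $t\ge1$. For $t\ge2$, the passage from $\Lambda_{t-1}$ to $\Lambda_t$ has three parts:

- The server step decreases $L_1$ by at least $\frac12\|Y^{t-1}-Y^{t-2}\|^2=\frac12\|d_t-\Delta r_t\|^2$. This follows from strong convexity, and is trivial once the server is frozen.
- The local step changes $L_1$ by exactly $-S_{t,1}-\frac{1-\ell}2\|d_t\|^2+\langle e_t,d_t\rangle$.
- The dual step adds $\tau\|r_t\|^2$.

Thus $\Delta\Lambda_t\le W_t$ for $t\ge2$. At the beginning,

$$\Delta\Lambda_1=W_1+\tfrac12\|Y^0-X^0+e_0\|^2,\qquad W_0=(\tau-\tfrac12)\|e_0\|^2,$$

and $W_t=0$ for $t<0$. Smoothness gives $\Lambda_0\le\Phi(y^0)+CE_0$, while $\Lambda_t\to\Phi(y^T)$. Therefore

$$\Phi(y^T)-\Phi(y^0)\le\sum_tW_t+CE_0.$$

Apply Proposition B.4, absorb $\|e_0\|^2/v$ into $CE_0$, and discard the terms with $t>T$, for which $e_t=0$. ∎

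### B.5. Proof of Theorem 4.2

Take expectations in Theorem 4.1. Under either (6a) or (6b),

$$(\sigma_*^2-\sigma^2)\sum_{t=1}^T\mathbb E\|d_t\|^2\le v\big(\Phi(y^0)-\inf\Phi+CE_0\big)+\sigma^2\|X^0-X^{-1}\|^2.$$

The same test then bounds $\sum_t\mathbb E\|e_t\|^2$. Since $|\rho|<1$, equation (12) gives

$$\sum_{t=1}^T\|r_t\|^2\le C\Big(E_0+\sum_{t=1}^T(\|d_t\|^2+\|e_t\|^2)\Big).\tag{19}$$

For $t\ge1$, optimality of the server step yields

$$e_{t+1}-d_{t+1}-\nabla F(X^{t+1})=Z^t+X^t-Y^t\in\partial G(Y^t).$$

The $p$ blocks of this vector sum to an element of $\partial g(y^t)$. Hence

$$\operatorname{dist}(0,\partial\Phi(y^t))\le\sqrt p\,\big(\|e_{t+1}\|+\|d_{t+1}\|+\ell\|r_{t+1}\|\big).\tag{20}$$

Also $X^t-Y^t=r_{t+1}-d_{t+1}$. Square, sum, and undo the normalization $\beta=1$. ∎

### B.6. Proof of Corollary 4.3

Let $\xi_t^2=\sum_{k=t}^{t+1}(\|d_k\|^2+\|e_k\|^2+\|r_k\|^2)$. The preceding proof shows that $\sum_t\xi_t^2<\infty$.

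Since $Z^t+\nabla F(X^t)=e_t-\rho r_t$, the mismatch at round $t$ is $O(\xi_t^2)$. Apply Theorem 4.1 and (19) starting from that round. For $T>t$, we obtain

$$C^{-1}\sum_{k=t}^{T-1}\xi_k^2\le\Phi(y^t)-\Phi(y^T)+C\xi_t^2.\tag{21}$$

It follows that $\limsup\Phi(y^t)\le\liminf\Phi(y^t)$, so $\Phi(y^t)$ has a limit $\Phi_\infty$.

By (20), every cluster point of $\{y^t\}$ is stationary, and $g$ has bounded subgradients along the sequence. Convexity and lower semicontinuity then give $\Phi=\Phi_\infty$ on the compact cluster set. Cover this set by finitely many KL neighborhoods. With (20), this yields $\Phi(y^t)-\Phi_\infty\le C\xi_t^{1/\alpha}$ for large $t$.

Put $U_t=\sum_{k\ge t}\xi_k^2$. Inequality (21) gives $U_t^\alpha\le C\xi_t$ for large $t$. Since $\xi_t^2=U_t-U_{t+1}$, we deduce

$$\xi_t\le C(U_t^{1-\alpha}-U_{t+1}^{1-\alpha}),\qquad U_t-U_{t+1}\ge C^{-1}U_t^{2\alpha}.$$

The increments of $(X^t,Y^t,Z^t)$ are $O(\xi_t)$. The first inequality thus gives convergence, with error $O(U_t^{1-\alpha})$. As in Attouch & Bolte (2009), the second gives geometric decay of $U_t$ for $\alpha=\frac12$, and $U_t=O(t^{-1/(2\alpha-1)})$ otherwise. ∎

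## C. Proof of Theorem 5.1

It suffices to construct a pair $(f,g)$ for $p=1$ and $\beta=1$. With losses $\beta f$, regularizer $p\beta g$ and dual variables multiplied by $\beta$, all $p$ agents then follow the same run.

### C.1. Choice of parameters

For $0\le h\le\ell$, let $P_0^h,P_1^h$ be the functions (7) with $\ell$ replaced by $h$. We choose $h<\ell$, error ratios $\eta_0,\eta_1$ and a weight $\mu\in[0,1]$ such that

$$\mu\eta_0^2+(1-\mu)\eta_1^2\le\sigma^2,\qquad(1-\mu)P_1^h(\eta_1)\ge0.\tag{22}$$

If $\mu>0$, we also require

$$|P_0^h(\eta_0)|<h/2,\qquad\mu P_0^h(\eta_0)+(1-\mu)P_1^h(\eta_1)>0,\qquad h/\tau\notin\mathbb Z.\tag{23}$$

**Case 1: $\sigma>b$.** Take $\mu=0$, $h=[w-2\sigma]_+$ and $\eta_1=(w-h)/2$. Then $P_1^h(\eta_1)=0$.

**Case 2: $a<\sigma\le b$.** Take $\mu=1$ and $(h,\eta_0)=\vartheta(\ell,\sigma)$. As $\vartheta$ goes from $0$ to $1$, the value $P_0^h(\eta_0)$ increases from $-1$ to $\sigma-a>0$. Choose $\vartheta<1$ slightly beyond its zero, with $h/\tau\notin\mathbb Z$.

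**Case 3: $\sigma_*<\sigma\le\min\{a,b\}$.** Here Proposition 3.2(iii) applies, so $\ell>\tau$. Take $\eta_0,\eta_1$ from (10). By (11), there is $\mu\in(0,1)$ with

$$\mu P_0(\eta_0)+(1-\mu)P_1(\eta_1)=0.$$

Equation (10) then gives $\mu\eta_0^2+(1-\mu)\eta_1^2=\sigma_*^2<\sigma^2$. Moreover,

$$0<-P_0(\eta_0)=a-\frac v2<\kappa b-\frac{v_1}2=\frac{4b\tau}{4-\tau^2}<\frac\tau{2+\tau}<\frac\ell2.$$

Decrease $\mu$ slightly, and then take $h<\ell$ close to $\ell$ with $h/\tau\notin\mathbb Z$. This gives (22) and (23).

### C.2. The orbit and the regularizer

For $|z|=1$, $z\ne1$ and $\eta\in\mathbb R$, put $D=1-z^{-1}$. Define a *mode* by

$$x_t=\frac{z^t}D,\quad d_t=z^t,\quad e_t=\eta d_t,\quad r_t=\frac{D(h+\eta D)}{1-\rho z^{-1}}x_t,$$

$$y_t=x_t-r_t,\qquad q_t=hx_t+e_t-d_t.$$

It satisfies $\Delta x_t=d_t$ and

$$r_t-\rho r_{t-1}=\Delta(hx_t+e_t).\tag{24}$$

The numbers $\Pi_j=\langle q_t,y_t-y_{t-j}\rangle$ do not depend on $t$.

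The *fast mode* is real, with $z=-1$ and $\eta=\eta_1$. Substitution gives $\Pi_j=0$ for even $j$ and $\Pi_j=P_1^h(\eta_1)$ for odd $j$.

The *slow mode*, used when $\mu>0$, has $z=e^{i\omega}$ and $\eta=\eta_0$, where $\omega=2\pi/m$ and $m$ is even. As $m\to\infty$,

$$\frac{y_t}{x_t}=1-\frac{ih\omega}\tau+O(\omega^2),\qquad\Omega:=\frac{\overline{q_t}\,y_t}{|x_t|^2}=h+i\omega\Big(\frac h2-P_0^h(\eta_0)\Big)+O(\omega^2).\tag{25}$$

For this mode,

$$|D|^2\,\Pi_j=(1-\cos j\omega)\operatorname{Re}\Omega-\sin(j\omega)\operatorname{Im}\Omega.$$

By (23), $0<\operatorname{Im}\Omega<\omega\operatorname{Re}\Omega$ for large $m$. Hence $\Pi_j\ge0$ for $-m/2\le j\le0$. The same holds for $2\le j<m/2$, because $\tan(j\omega/2)\ge\omega$. At the remaining lag, $\Pi_1\to P_0^h(\eta_0)$.

Take the direct sum of $\sqrt\mu$ times the slow mode and $\sqrt{1-\mu}$ times the fast mode, in $\mathbb C\times\mathbb R=\mathbb R^3$. By (22) and (23), for large $m$ this periodic sequence satisfies

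$$\langle q_t,y_t-y_{t'}\rangle\ge0\quad\text{for all }t,t',\qquad\|d_t\|=1,\qquad\|e_t\|\le\sigma.\tag{26}$$

Define

$$g(y)=\max_{1\le t\le m}\langle q_t,y-y_t\rangle.$$

By (26), $g(y_t)=0$ and $q_t\in\partial g(y_t)$. Since $\sum_{t=1}^mq_t=0$, the average of the affine pieces is constant. Thus $g$ is bounded below.

### C.3. The loss

The finite sets $\{x_t\}$ and $\{y_t\}$ are disjoint. If $\mu=0$, this holds because $y_t=0\ne x_t$. If $\mu>0$, then (25) and $h/\tau\notin\mathbb Z$ show that the slow ratio $y_t/x_t$ is not a power of $z$ for large $m$.

Choose $\varrho>\max_t\|x_t\|$, and put

$$f_0(x)=\begin{cases}-\frac h2\|x\|^2,&\|x\|\le\varrho,\\ \frac h2(\|x\|-2\varrho)^2-h\varrho^2,&\|x\|\ge\varrho.\end{cases}$$

This function is $C^1$ and bounded below. Its radial and tangential curvatures lie in $[-h,h]$, so it is $h$-smooth.

Let $\chi(x)=\sum_{t=1}^m[1-K\|x-y_t\|^2]_+^3$, with $K$ so large that $\chi$ vanishes near every $x_t$. On $\mathbb R^3\times\mathbb R$, define

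$$f(x,u)=f_0(x)+\nu\,\chi(x)\frac u{1+u^2}.$$

The second term is bounded and has Hessian of size $O(\nu)$. Since $h<\ell$, the function $f$ is $\ell$-smooth for small $\nu>0$. Extend $g$ to be independent of $u$, and append a zero coordinate to all the sequences. Property (i) holds, and $\nabla f(x_t)=-hx_t$.

### C.4. Verification of the run

Set

$$X^t=x_t,\qquad Y^{t-1}=y_t,\qquad Z^{t-1}=hx_t+e_t-r_t.$$

The three steps of (4) hold as follows:

- The local residual is $\nabla f(x_t)+Z^{t-1}+r_t=e_t$. By (26), it passes the mixed test.
- Equation (24) gives $Z^t-Z^{t-1}=\tau r_t=\tau(X^t-Y^{t-1})$.
- We have $X^{t-1}+Z^{t-1}-Y^{t-1}=q_t\in\partial g(Y^{t-1})$, so the server step is exact.

The rule that keeps an already optimal local point is never triggered. Indeed, the residual at the old point is $e_t-(1-h)d_t$, and in all three cases $\|e_t\|\le(w-h)/2<1-h$. This proves (ii).

Finally, every element of $\nabla f(y_t)+\partial g(y_t)$ has fourth coordinate $\nu\chi(y_t)\ge\nu$. This proves (iii). ∎
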